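# D- and A-optimal Designs for Steady-state Kalman Filters by Second-order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear Gaussian process is tracked by a Kalman filter, and limited resources must be shared among the sensors so as to maximize a criterion of the steady-state information matrix. Sagnol and Harman reduced this problem to semidefinite programming, assuming that the process is controllable and that some design is detectable. Under the same assumptions, we give exact formulations of $D$- and $A$-optimality that use only three-dimensional second-order cones, apart from the resource constraints. If the design region is convex, the $D$-optimal formulation is built from one Riccati equation, and its size is polynomial in the dimensions alone, however long the memory of the filter. For $A$-optimality the size also depends polynomially on a condition number. An exact formulation still exists for any compact region and any Kiefer criterion with rational $p\le0$, but we do not bound its size. For $E$-optimality, an example shows that the criterion need not have such a representation.

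## 1 Introduction

Let a state $\mathbf x_t\in\mathbb R^n$ be observed by $s$ sensors, according to

$$\mathbf x_t=F\mathbf x_{t-1}+L\boldsymbol\nu_t,\qquad \mathbf y_t^{(i)}=H_i\mathbf x_t+\boldsymbol\varepsilon_t^{(i)}\quad(i=1,\dots,s).\tag{1}$$

The matrices $L$ and $H_i$ have sizes $n\times\ell$ and $r_i\times n$, and we put $r=\sum_ir_i$. The initial state and all noises are Gaussian and independent, with $\boldsymbol\nu_t\sim\mathcal N(0,I_\ell)$ and $\boldsymbol\varepsilon_t^{(i)}\sim\mathcal N(0,\mu_i(w_i)^{-1}I_{r_i})$. Here $w_i$ is the amount of resource given to sensor $i$. The function $\mu_i:\mathbb R_+\to\mathbb R_+$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. A sensor with $w_i=0$ is switched off. The *design* $\mathbf w$ is chosen in a compact set $\mathcal W\subset\mathbb R_+^s$.

Under the assumptions of Section 2, the steady-state information matrix $M_\infty(\mathbf w)$ of a detectable design is the positive definite solution of

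$$X=(FX^{-1}F^T+LL^T)^{-1}+M(\mathbf u),\qquad M(\mathbf u):=\sum_{i=1}^su_iH_i^TH_i,\tag{2}$$

where $\mathbf u=\boldsymbol\mu(\mathbf w):=(\mu_i(w_i))_i$. For a criterion $\Phi$, the steady-state optimal design problem is

$$\phi^*=\max\{\Phi(M_\infty(\mathbf w)):\ \mathbf w\in\mathcal W\text{ detectable}\}.\tag{3}$$

Sagnol and Harman [15, Theorem 3.5] rewrote (3) with a linear matrix inequality of order $n+\ell$, which leads to a semidefinite program (SDP). In classical regression, $A$- and $D$-optimal designs need only the smaller class of second-order cone programs (SOCP) [14, 16]. This also covers a filter that runs for finitely many steps. But truncating the horizon only approximates (3), and the horizon needed grows with the memory of the filter.

Our main result (Theorem 3.3) is that (3) itself has an exact second-order cone formulation for Kiefer's criteria $\Phi_p$ with rational $p\le0$. For $D$-optimality over a convex $\mathcal W$, it has

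$$O\big(n^5s(\ell+r)\log(n(\ell+r))\big)$$

cones of dimension three, in addition to the resource constraints. This number does not depend on the entries of $F$, $L$ and the $H_i$. The formulation is written down without knowledge of the optimum, and it reproduces the criterion exactly on a neighbourhood of all optimal designs. Proposition 3.4 shows that this last property cannot be obtained in general for $E$-optimality, the limit $p=-\infty$.

The gain over [15] lies in the class of cones. Our programs are much larger than the SDP, and we do not claim that they are faster to solve.

**Related Work** Singhal and Michailidis [19] obtained an SOCP for independent random walks, where the information matrix is diagonal. For general systems, the exact conic formulations that we know are all semidefinite; besides [15], see [3, 10, 12, 20]. The distinction is real, since Fawzi [4] proved that the cone of $3\times3$ positive semidefinite matrices has no second-order cone representation. In the positive direction, Scheiderer [17] showed that compact convex semialgebraic sets with a Nash-smooth, strictly positively curved boundary have one. That existence result is close in spirit to case (iii) of our theorem, but it does not provide polynomial size bounds.

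Our proof adapts several known ideas:

- Replacing the time shift by an all-pass filter underlies generalized orthonormal bases [8] and the analysis of Riccati iterations in [11].
- Multiplying constraints and linearizing the products goes back to Sherali and Adams [18].
- Relaxations by $2\times2$ blocks appear in [1, 9].
- Proving a lifted description exact through its tangent inequalities is the method of [5, 7].

**Notation** We write $\mathbb S_n$, $\mathbb S_n^+$ and $\mathbb S_n^{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$, and $\preceq$ for the Löwner order. The norm $\|\cdot\|$ is Euclidean or spectral, $\operatorname{cond}X=\lambda_{\max}(X)/\lambda_{\min}(X)$, and $\mathbf 1$ is the all-ones vector. A quadratic form and its symmetric bilinear form share a symbol.

The set $\mathbb S_2^+$ is a rotated second-order cone of dimension three. A set is *SOC-representable* if it is a projection of a set defined by finitely many linear constraints and constraints of membership in $\mathbb S_2^+$, which we call *cones*. The *size* of a representation is its number of variables and constraints.

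## 2 The design problem and the sensitivity of a design

A vector $\mathbf u\ge0$ is *detectable* if $(F,H_{\mathbf u})$ is a detectable pair, where $H_{\mathbf u}$ stacks the $H_i$ with $u_i>0$. A design $\mathbf w$ is detectable if $\boldsymbol\mu(\mathbf w)$ is. As in [15], we assume throughout:

- **A1.** $(F,L)$ is controllable.
- **A2.** $\mathcal W$ contains a detectable design.

Kiefer's criteria are $\Phi_p(X)=(\frac1n\operatorname{tr}X^p)^{1/p}$ for $p<0$, and $\Phi_0(X)=(\det X)^{1/n}$. The values $p=0$ and $p=-1$ give $D$- and $A$-optimality. When extended by zero to singular matrices, these functions are continuous, concave and isotonic on $\mathbb S_n^+$ [13].

We discard the sensors that no design uses, and rescale $H_i$ and $\mu_i$ so that $\max_{\mathbf w\in\mathcal W}\mu_i(w_i)=1$. This does not change $M_\infty(\mathbf w)$. The vector $\mathbf 1$ is then detectable, and

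$$\mathcal U:=\{\mathbf u:\ 0\le\mathbf u\le\boldsymbol\mu(\mathbf w)\text{ for some }\mathbf w\in\mathcal W\}$$

is a compact subset of $[0,1]^s$ containing the unit vectors.

**Lemma 2.1** ([15, Lemma 2.1]). *For $\mathbf u\ge0$, Equation (2) has exactly one positive definite solution $X_{\mathbf u}$ if $\mathbf u$ is detectable, and none otherwise.*

For a detectable $\mathbf u$, let $U=X_{\mathbf u}-M(\mathbf u)$ and define

$$B_{\mathbf u}=X_{\mathbf u}^{-1}F^TU,\qquad C_{\mathbf u}=L^TU.$$

Equation (2) gives $FB_{\mathbf u}+LC_{\mathbf u}=I$. Since $B_{\mathbf u}^TX_{\mathbf u}=UF$ and $C_{\mathbf u}^T=UL$, we also have

$$Z=FZ_-+LV\quad\Longrightarrow\quad X_{\mathbf u}Z=M(\mathbf u)Z+C_{\mathbf u}^TV+B_{\mathbf u}^TX_{\mathbf u}Z_-\tag{4}$$

for matrices $Z,Z_-,V$ of compatible sizes. For a detectable $\mathbf v$ and any $\mathbf u\ge0$, put

$$T_{\mathbf v}(\mathbf u)=\sum_{j\ge0}(B_{\mathbf v}^T)^j\big(M(\mathbf u)+C_{\mathbf v}^TC_{\mathbf v}\big)B_{\mathbf v}^j.$$

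The next lemma collects standard facts, which are proved in the Appendix. In particular, $T_{\mathbf v}$ is the tangent at $\mathbf v$ of the map $\mathbf u\mapsto X_{\mathbf u}$.

**Lemma 2.2.** *Let $\mathbf u,\mathbf v\in[0,1]^s$ be detectable.*

1. *The spectral radius of $B_{\mathbf v}$ is less than $1$.*
2. *$T_{\mathbf v}(\mathbf v)=X_{\mathbf v}$ and $X_{\mathbf u}\preceq T_{\mathbf v}(\mathbf u)$. In particular, $X_{\mathbf u}\preceq X_{\mathbf v}$ if $\mathbf u\le\mathbf v$.*
3. *The detectable vectors form a relatively open subset of $[0,1]^s$, and $X_{\mathbf u}=T_{\mathbf v}(\mathbf u)+O(\|\mathbf u-\mathbf v\|^2)$ as $\mathbf u\to\mathbf v$.*
4. *For $p\le0$ and $\lambda>0$, the detectable $\mathbf u\in[0,1]^s$ with $\Phi_p(X_{\mathbf u})\ge\lambda$ form a compact set.*

We define the *sensitivity* of a detectable $\mathbf u\in[0,1]^s$ by

$$\operatorname{sen}(\mathbf u):=\lambda_{\max}\big(X_{\mathbf u}^{-1}T_{\mathbf u}(\mathbf 1)\big).$$

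It is continuous in $\mathbf u$, does not depend on the basis of the state space, and equals $1$ at $\mathbf u=\mathbf 1$. By Lemma 2.2,

$$\operatorname{sen}(\mathbf u)\le\kappa\quad\Longrightarrow\quad\kappa^{-1}X_{\mathbf 1}\preceq X_{\mathbf u}\preceq X_{\mathbf 1}.\tag{5}$$

For $\alpha\ge1$ we have $T_{\mathbf v}(\alpha\mathbf u)\preceq\alpha T_{\mathbf v}(\mathbf u)$, so $\operatorname{sen}(\mathbf u)\le1/\min_iu_i$. Optimal designs often have zero weights, but their sensitivity can still be bounded in advance.

**Lemma 2.3.** *Let $\mathcal W$ be convex, and let $\mathbf v$ maximize $\Phi_p(X_{\mathbf u})$ over the detectable $\mathbf u\in\mathcal U$. Then $\operatorname{sen}(\mathbf v)\le ns$ if $p=0$, and $\operatorname{sen}(\mathbf v)\le ns^2\operatorname{cond}X_{\mathbf 1}$ if $p=-1$.*

## 3 Second-order cone programming formulation

The theorem rests on two propositions. The first represents the steady-state error variance of a linear function $\mathbf c^T\mathbf x_t$, jointly in $\mathbf c$ and in the design. It is the main new step, and we prove it at the end of this section. The remaining intermediate results are proved in the Appendix.

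**Proposition 3.1.** *For every $\kappa\ge1$ there is an SOC-representable set $\mathcal C_\kappa\subset[0,1]^s\times\mathbb R^n\times\mathbb R$ such that, for every detectable $\mathbf u\in[0,1]^s$ with $\operatorname{sen}(\mathbf u)\le\kappa$,*

$$(\mathbf u,\mathbf c,t)\in\mathcal C_\kappa\iff\mathbf c^TX_{\mathbf u}^{-1}\mathbf c\le t.$$

*The representation is built explicitly from $F$, $L$, the $H_i$, $\kappa$ and $X_{\mathbf 1}$. Its size is polynomial in $n,\ell,r,\kappa$, and it has $O\big(n^4+n^3(\ell+r)\kappa\log(\kappa n(\ell+r))\big)$ cones.*

The second proposition expresses the criteria through such variances. For $p=-1$ and $p=0$, these are the devices of [14, 16].

**Proposition 3.2.** *Let $p\le0$ be rational and let $\mathcal S\subset\mathbb S_n^{++}$ be compact. There are an integer $h$ and an SOC-representable set $\mathcal D$ such that, for all $X\in\mathcal S$,*

$$\Phi_p(X)=\max\{\phi:\ (\phi,\mathbf c_1,t_1,\dots,\mathbf c_h,t_h)\in\mathcal D,\ \ \mathbf c_j^TX^{-1}\mathbf c_j\le t_j\ \ (j=1,\dots,h)\}.$$

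*For $p\in\{0,-1\}$ one can take $h=n$ and a set $\mathcal D$ that does not depend on $\mathcal S$, has size polynomial in $n$, and uses $O(n)$ cones.*

We can now state the formulation.

**Theorem 3.3.** *Assume A1 and A2. Let $\Phi=\Phi_p$ with $p\le0$ rational, and let $\kappa\ge1$. Take $\mathcal D$ from Proposition 3.2 for $\mathcal S=\{X:\kappa^{-1}X_{\mathbf 1}\preceq X\preceq X_{\mathbf 1}\}$, and consider the program*

$$\max_{\phi,\,\mathbf w,\,\mathbf u,\,(\mathbf c_j,t_j)}\quad\phi\tag{6a}$$

$$\text{s.t.}\quad(\phi,\mathbf c_1,t_1,\dots,\mathbf c_h,t_h)\in\mathcal D,\tag{6b}$$

$$(\mathbf u,\mathbf c_j,t_j)\in\mathcal C_\kappa\quad(j=1,\dots,h),\tag{6c}$$

$$0\le\mathbf u\le\boldsymbol\mu(\mathbf w),\qquad\mathbf w\in\mathcal W.\tag{6d}$$

*For every detectable $\mathbf u\in[0,1]^s$ with $\operatorname{sen}(\mathbf u)\le\kappa$, the largest $\phi$ allowed by the SOC-representable constraints (6b)–(6c) is $\Phi(X_{\mathbf u})$.*

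*In each of the following cases, the maximum in (6) is attained and equals $\phi^*$, and the vectors $\mathbf w$ that occur in solutions are exactly the optimal designs of (3).*

*(i) $p=0$, $\mathcal W$ is convex and $\kappa=2ns$. Then (6b)–(6c) have size polynomial in $n,\ell,r$, with $O\big(n^5s(\ell+r)\log(n(\ell+r))\big)$ cones.*

*(ii) $p=-1$, $\mathcal W$ is convex and $\kappa=2ns^2\operatorname{cond}X_{\mathbf 1}$. Then (6b)–(6c) have size polynomial in $n,\ell,r$ and $\operatorname{cond}X_{\mathbf 1}$.*

*(iii) $\mathcal W$ is any compact set, and $\kappa$ exceeds a finite threshold that depends on the instance.*

*Proof.* The first assertion follows from (5) and Propositions 3.1 and 3.2. So do the size bounds, since $s\le r$. The rest takes three steps.

1. By parts 2 and 4 of Lemma 2.2, $\phi^*$ is attained, is positive, and is also the maximum of $\Phi(X_{\mathbf u})$ over the detectable $\mathbf u\in\mathcal U$. The set
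$$\mathcal K=\{\mathbf u\in\operatorname{conv}\mathcal U:\ \mathbf u\text{ detectable},\ \Phi(X_{\mathbf u})\ge\phi^*\}$$
is nonempty and compact. In all three cases, $\kappa>\max_{\mathcal K}\operatorname{sen}$. In case (iii) this maximum is the threshold. In cases (i) and (ii), $\mathcal U$ is convex because the $\mu_i$ are concave, so $\mathcal K$ is the set of maximizers and Lemma 2.3 applies. By continuity, the first assertion holds on a neighbourhood of $\mathcal K$ in $[0,1]^s$.

2. If $\mathbf w$ is an optimal design, then $\boldsymbol\mu(\mathbf w)\in\mathcal K$. Hence $\mathbf w$ extends to a feasible point of (6) with $\phi=\phi^*$.

3. Conversely, take a feasible point with $\phi\ge\phi^*$, and fix $\mathbf v\in\mathcal K$. Constraints (6b)–(6c) are convex, so they allow a value of at least $\phi^*$ at every point of the segment $[\mathbf v,\mathbf u]\subset\operatorname{conv}\mathcal U$. By step 1, the points of this segment that are close enough to $\mathcal K$ belong to $\mathcal K$. Thus $\mathcal K\cap[\mathbf v,\mathbf u]$ is nonempty, open and closed in the segment, and so $\mathbf u\in\mathcal K$. Therefore
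$$\phi^*\le\phi\le\Phi(X_{\mathbf u})\le\Phi(M_\infty(\mathbf w))\le\phi^*,$$
and $\mathbf w$ is optimal. $\square$

The exact representation of the criterion does not extend to $E$-optimality.

**Proposition 3.4.** *There is an instance with $n=3$, $s=6$, $\mu_i(w)=w$ and $\mathcal W$ the probability simplex, with an $E$-optimal design $\mathbf w^*$, such that no SOC-representable set coincides with $\{(\mathbf w,\phi):\phi\le\lambda_{\min}(M_\infty(\mathbf w))\}$ over a neighbourhood of $\mathbf w^*$ in $\mathcal W$.*

**Remark 3.5.** If $\mathcal W$ and the hypographs of the $\mu_i$ are SOC-representable, then (6) is an SOCP. Examples are a polytope $\mathcal W$ with $\mu_i$ linear or a rational power with exponent in $(0,1]$, see [2]. If $\mathcal W$ consists of the integer points of a polytope, case (iii) gives a mixed-integer SOCP for the same $\mu_i$. This extends [16] to steady-state filters, although we have no a priori bound on $\kappa$ in that case.

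**Proof of Proposition 3.1.** A change of basis in the state space acts linearly on $\mathbf c$, so we may assume that $X_{\mathbf 1}=I$. We first replace the time step by a longer "move", over which the optimal filter forgets almost everything. The error of a $2\times2$ relaxation can then be absorbed by nonnegative terms.

*1. Moves.* Let $\Theta$ be a finite Blaschke product of degree $N$ with real coefficients. We use the classical fact [6, 8] that there is an orthogonal matrix $O$ of order $N+1$ with

$$O=\begin{pmatrix}o&\mathbf g^T\\ \mathbf g'&A\end{pmatrix},\qquad\Theta(\lambda)=o+\lambda\,\mathbf g^T(I-\lambda A)^{-1}\mathbf g'\quad(|\lambda|<1).$$

A *move* from $\mathbf z\in\mathbb R^n$ to $\mathbf z'\in\mathbb R^n$ is a tuple $\xi=(\mathbf z,\mathbf z',Z,Z_-,V)$, with $Z,Z_-\in\mathbb R^{n\times N}$ and $V\in\mathbb R^{\ell\times N}$, such that

$$Z=FZ_-+LV,\qquad[\mathbf z',Z]=[\mathbf z,Z_-]\,O.$$

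The moves form a vector space. The *output* $\mathbf y\in\mathbb R^k$ of a move, where $k=(\ell+r)N$, lists the entries of $V,H_1Z,\dots,H_sZ$. We put $u_{[a]}=u_i$ if $y_a$ comes from $H_iZ$, and $u_{[a]}=1$ if it comes from $V$. For $Y\in\mathbb S_n$, define the quadratic forms

$$q_{\mathbf u}(\xi)=\sum_{a=1}^ku_{[a]}y_a^2,\qquad\rho_{\mathbf u,Y}(\xi)=q_{\mathbf u}(\xi)+\mathbf z'^TY\mathbf z'-\mathbf z^TY\mathbf z.$$

Since $O$ is orthogonal,

$$\rho_{\mathbf u,Y}(\xi,\tilde\xi)=\operatorname{tr}\big(V^T\tilde V+Z^T(M(\mathbf u)-Y)\tilde Z+Z_-^TY\tilde Z_-\big).\tag{7}$$

For a detectable $\mathbf u$ and $\mathbf z\in\mathbb R^n$, let

$$Z=\sum_{j\ge0}B_{\mathbf u}^j\,\mathbf z\mathbf g^TA^j,\qquad Z_-=B_{\mathbf u}Z,\qquad V=C_{\mathbf u}Z.$$

The series converges because $\|A\|\le1$ and $B_{\mathbf u}$ has spectral radius less than $1$. These formulas define a move $\xi_{\mathbf u}(\mathbf z)$ from $\mathbf z$ to $\Theta(B_{\mathbf u})\mathbf z$, which is linear in $\mathbf z$. By (4) and (7),

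$$\rho_{\mathbf u,X_{\mathbf u}}\big(\xi_{\mathbf u}(\mathbf z),\xi\big)=0\quad\text{for every move }\xi.\tag{8}$$

The matrix $T=T_{\mathbf u}(\mathbf 1)\succeq0$ satisfies $T=M(\mathbf 1)+C_{\mathbf u}^TC_{\mathbf u}+B_{\mathbf u}^TTB_{\mathbf u}$. So (7) also gives $\rho_{\mathbf 1,T}(\xi_{\mathbf u}(\mathbf z))=0$, whence

$$q_{\mathbf 1}(\xi_{\mathbf u}(\mathbf z))\le\mathbf z^TT_{\mathbf u}(\mathbf 1)\,\mathbf z.\tag{9}$$

*2. Choice of $\Theta$.* Let $\operatorname{sen}(\mathbf u)\le\kappa$ and write $X=X_{\mathbf u}$, so that $\kappa^{-1}I\preceq X\preceq I$. Consider first the real Blaschke product of degree $n$

$$\Theta_1(\lambda)=\frac{\det(\lambda I-B_{\mathbf 1})}{\det(I-\lambda B_{\mathbf 1})}.$$

By the Cayley–Hamilton theorem, $\Theta_1(B_{\mathbf 1})=0$, so the move $\xi_{\mathbf 1}(\mathbf z)$ ends at $0$. Equation (8) then gives

$$\mathbf z^TX\mathbf z=q_{\mathbf u}\big(\xi_{\mathbf u}(\mathbf z),\xi_{\mathbf 1}(\mathbf z)\big).$$

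By (9), $q_{\mathbf u}(\xi_{\mathbf 1}(\mathbf z))\le q_{\mathbf 1}(\xi_{\mathbf 1}(\mathbf z))\le\|\mathbf z\|^2\le\kappa\,\mathbf z^TX\mathbf z$. The Cauchy–Schwarz inequality yields $q_{\mathbf u}(\xi_{\mathbf u}(\mathbf z))\ge\kappa^{-1}\mathbf z^TX\mathbf z$. As $\rho_{\mathbf u,X}(\xi_{\mathbf u}(\mathbf z))=0$, we conclude that

$$\|X^{1/2}\Theta_1(B_{\mathbf u})X^{-1/2}\|^2\le1-1/\kappa.\tag{10}$$

From now on $\Theta=\Theta_1^m$, so that $k=(\ell+r)nm$. We take for $m$ the least positive integer with

$$\sqrt\kappa\,e^{-m/(2\kappa)}\le\eta:=\frac1{18n^3\kappa^2k}.$$

Thus $m=O\big(\kappa\log(\kappa n(\ell+r))\big)$. Define

$$\Gamma=\Theta(B_{\mathbf u}),\qquad G_{\mathbf u}=X^{-1}\Gamma^TX,\qquad J_{\mathbf u}=(I-X)\Gamma.$$

By (10), these three matrices have norm at most $\eta$.

Let $P_{\mathbf u}\in\mathbb R^{n\times k}$ have as its $(b,a)$ entry $u_{[a]}$ times the $a$-th output of $\xi_{\mathbf u}(X^{-1}\mathbf e_b)$. By (9), the squares of these outputs sum to at most $\kappa\,\mathbf e_b^TX^{-1}\mathbf e_b\le\kappa^2$. Together with (8), this gives

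$$|(P_{\mathbf u})_{ba}|\le\kappa u_{[a]},\qquad\mathbf z=P_{\mathbf u}\mathbf y+G_{\mathbf u}\mathbf z'\ \text{ for every move}.\tag{11}$$

*3. The representation.* A *path* $\pi=(\xi_0,\dots,\xi_n)$ is a sequence of moves in which $\xi_j$ goes from $\mathbf z_j$ to $\mathbf z_{j+1}$. We denote the output of $\xi_j$ by $\mathbf y_j$. The paths form a vector space $\Pi$.

Let $\Omega$ be the affine space of tuples $\omega=(\mathbf v,Y,P,G,J)$, with $\mathbf v\in\mathbb R^s$, $Y\in\mathbb S_n$, $P\in\mathbb R^{n\times k}$ and $G,J\in\mathbb R^{n\times n}$, such that

$$\mathbf z=P\mathbf y+G\mathbf z'\quad\text{for every move}.\tag{12}$$

It is nonempty by (11) with $\mathbf u=\mathbf 1$.

The auxiliary variable of the representation is a linear functional $\Lambda$ on the space of polynomials on $\Omega\times\Pi$ that have degree at most one in $\omega$ and at most two in $\pi$. We let $\mathcal C_\kappa$ be the set of $(\mathbf u,\mathbf c,t)$, with $\mathbf u\in[0,1]^s$, for which some $\Lambda$ satisfies (13)–(15) below.

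The linear constraints are

$$\Lambda[1]=1,\qquad\Lambda[\mathbf v]=\mathbf u,\qquad\Lambda[Y\mathbf z_0]=\mathbf c,\qquad\Lambda[\mathbf z_0^TY\mathbf z_0]\le t,\tag{13}$$

$$\Lambda\big[\rho_{\mathbf v,Y}(\xi_j,\xi)\,f\big]=0,\qquad\Lambda\big[\big((I-Y)\mathbf z_{j+1}-J\mathbf z_j\big)f\big]=0.\tag{14}$$

In (14), $0\le j\le n$, $\xi$ is any fixed move, and $f$ is any affine function on $\Pi$. It suffices to let $\xi$ and $f$ run over bases.

The cones are indexed by the following quadruples $(\alpha,\beta,f,f')$, for all values of the indices:

- (a) $(v_{[a]},\ v_{[a]},\ y_{j,a},\ y_{l,a})$;
- (b) $(v_{[a]},\ 1,\ z_{j,b},\ z_{j,b})$;
- (c) $(S_{bb'},\ 1,\ z_{j,b},\ z_{l,b'})$, for $S\in\{Y,\ I-Y,\ G/\eta,\ J/\eta\}$;
- (d) $(P_{ba},\ \kappa v_{[a]},\ y_{j,a},\ z_{j,b}/(\kappa k))$.

For each quadruple, each $\lambda\in\{\beta+\alpha,\beta-\alpha\}$ and each $g\in\{f+f',f-f'\}$, we require

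$$\begin{pmatrix}\Lambda[\lambda]&\Lambda[\lambda g]\\ \Lambda[\lambda g]&\Lambda[\lambda g^2]\end{pmatrix}\succeq0.\tag{15}$$

There are $O(n^2k+n^4)$ cones. The dimensions of $\Omega$ and $\Pi$ are polynomial in $n$ and $k$, and hence so is the size.

For the rest of the proof, fix $\mathbf u$ as in step 2, and fix $\mathbf c$. For $j\ge0$ put

$$\bar{\mathbf z}_j=\Gamma^jX^{-1}\mathbf c,\qquad\bar\xi_j=\xi_{\mathbf u}(\bar{\mathbf z}_j),$$

and let $\bar\pi=(\bar\xi_0,\dots,\bar\xi_n)$.

Suppose that $t\ge\mathbf c^TX^{-1}\mathbf c$. Let $\Lambda$ be evaluation at $\omega=(\mathbf u,X,P_{\mathbf u},G_{\mathbf u},J_{\mathbf u})$ and $\pi=\bar\pi$. Then (13) is clear, and (14) follows from (8) and the definition of $J_{\mathbf u}$. Constraint (15) holds because $|\alpha|\le\beta$ in every quadruple. Hence $(\mathbf u,\mathbf c,t)\in\mathcal C_\kappa$.

It remains to show that (13)–(15), for an arbitrary $\Lambda$, imply $t\ge\mathbf c^TX^{-1}\mathbf c$.

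*4. Consequences of the cones.* For a quadruple, put $\hat f=f-f(\bar\pi)$ and $\hat f'=f'-f'(\bar\pi)$. By (15), $\Lambda$ is nonnegative on

$$(\beta+\alpha)(\hat f\pm\hat f')^2+(\beta-\alpha)(\hat f\mp\hat f')^2=2\beta(\hat f^2+\hat f'^2)\pm4\alpha\hat f\hat f'.$$

Therefore

$$|\Lambda[\alpha\hat f\hat f']|\le\tfrac12\Lambda[\beta(\hat f^2+\hat f'^2)].\tag{16}$$

The move $\delta_j=\xi_j-\bar\xi_j$ goes from $\mathbf d_j=\mathbf z_j-\bar{\mathbf z}_j$ to $\mathbf d_{j+1}$. Call its output $\hat{\mathbf y}_j$, and set

$$Q_j=\Lambda[q_{\mathbf v}(\delta_j)],\qquad D_j=\Lambda[\|\mathbf d_j\|^2],\qquad Q=\sum_{j=0}^nQ_j,\qquad D=\sum_{j=0}^{n+1}D_j.$$

By (16) for (a) and (b), all $Q_j$ and $D_j$ are nonnegative, and $\Lambda[v_{[a]}d_{j,b}^2]\le\Lambda[d_{j,b}^2]$. Summing (16) over coordinates in (a), (c) and (d), we get

$$|\Lambda[q_{\mathbf v}(\delta_j,\delta_l)]|\le Q,\qquad|\Lambda[\mathbf d_j^TS\mathbf d_l]|\le\tfrac n2(D_j+D_l)\le nD,\tag{17}$$

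$$|\Lambda[\mathbf d_j^TP\hat{\mathbf y}_j]|\le\tfrac12n\kappa^2k\,Q_j+\tfrac12D_j.$$

Now (12) says that $\mathbf d_j=P\hat{\mathbf y}_j+G\mathbf d_{j+1}$ identically. Multiplying by $\mathbf d_j^T$ and applying $\Lambda$ gives

$$D_j\le n\kappa^2k\,Q_j+n\eta(D_j+D_{j+1})\qquad(0\le j\le n).$$

Hence $D\le n\kappa^2kQ+D_{n+1}+2n\eta D$. Since $2n\eta\le\frac12$, the number $E:=Q+D_{n+1}$ satisfies

$$0\le Q\le E,\qquad D\le2n\kappa^2k\,E.\tag{18}$$

*5. Exactness.* Write $\rho$ for $\rho_{\mathbf v,Y}$, and put $W=X-\Lambda[Y]$. By (13) and (8),

$$\Lambda[\rho(\bar\xi_j)]=\bar{\mathbf z}_j^TW\bar{\mathbf z}_j-\bar{\mathbf z}_{j+1}^TW\bar{\mathbf z}_{j+1}.$$

These terms sum to $\bar{\mathbf z}_0^TW\bar{\mathbf z}_0$ over $j\ge0$. Expanding $\mathbf d_0^TY\mathbf d_0$ and using (13) again, we obtain

$$t-\mathbf c^TX^{-1}\mathbf c\ \ge\ \Lambda[\mathbf d_0^TY\mathbf d_0]+\sum_{j\ge0}\Lambda[\rho(\bar\xi_j)].$$

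For $j,l\le n$ we have $\rho(\delta_j,\delta_l)=\rho(\xi_j,\delta_l)-\rho(\bar\xi_j,\xi_l)+\rho(\bar\xi_j,\bar\xi_l)$. By (14), $\Lambda$ annihilates the first two terms, so

$$\Lambda[\rho(\bar\xi_j,\bar\xi_l)]=\Lambda[\rho(\delta_j,\delta_l)].\tag{19}$$

Substituting (19) for $j=l\le n$ and telescoping yields

$$t-\mathbf c^TX^{-1}\mathbf c\ \ge\ E-\Lambda\big[\mathbf d_{n+1}^T(I-Y)\mathbf d_{n+1}\big]+\sum_{j>n}\Lambda[\rho(\bar\xi_j)].\tag{20}$$

We bound the last two terms with the Cayley–Hamilton theorem. As $\|\Gamma\|\le\eta$, there are real numbers $\gamma_0,\dots,\gamma_{n-1}$ with

$$\Gamma^n=\sum_{l<n}\gamma_l\Gamma^l,\qquad\sum_{l<n}|\gamma_l|\le(1+\eta)^n-1\le\sigma:=2n\eta.$$

In both $\mathbf d_n-\sum_l\gamma_l\mathbf d_l$ and $\mathbf d_{n+1}-\sum_l\gamma_l\mathbf d_{l+1}$, the vectors $\bar{\mathbf z}_j$ cancel. The second equation of (14) therefore gives

$$\Lambda\Big[\mathbf d_{n+1}^T(I-Y)\Big(\mathbf d_{n+1}-\sum_{l<n}\gamma_l\mathbf d_{l+1}\Big)\Big]=\Lambda\Big[\mathbf d_{n+1}^TJ\Big(\mathbf d_n-\sum_{l<n}\gamma_l\mathbf d_l\Big)\Big].$$

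By (17), it follows that

$$\big|\Lambda[\mathbf d_{n+1}^T(I-Y)\mathbf d_{n+1}]\big|\le\sigma nD+(1+\sigma)\eta nD\le4n^2\eta D.\tag{21}$$

Next, by induction on $j$, the move $\bar\xi_j$ is a linear combination of $\bar\xi_0,\dots,\bar\xi_{n-1}$ whose coefficients have absolute sum at most $\sigma^{\lfloor j/n\rfloor}$. By (17), each number in (19) has modulus at most $Q+2nD$. Since $n\sigma\le1/9$,

$$\sum_{j>n}|\Lambda[\rho(\bar\xi_j)]|\le\frac{n\sigma^2}{1-\sigma^2}(Q+2nD)\le2n\eta\,(Q+2nD).\tag{22}$$

Finally, (18) and (20)–(22) give

$$t-\mathbf c^TX^{-1}\mathbf c\ \ge\ E-2n\eta Q-8n^2\eta D\ \ge\ \big(1-18n^3\kappa^2k\,\eta\big)E=0.\qquad\square$$

## A Appendix: Proofs of the intermediate results

### A.1 Proof of Lemma 2.2

Apply (4) with $Z=I$, $Z_-=B_{\mathbf v}$ and $V=C_{\mathbf v}$. This gives

$$X_{\mathbf u}=M(\mathbf u)+C_{\mathbf u}^TC_{\mathbf v}+B_{\mathbf u}^TX_{\mathbf u}B_{\mathbf v}.\tag{23}$$

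*Part 1.* Suppose that $B_{\mathbf v}\mathbf z=\lambda\mathbf z$, with $\mathbf z\in\mathbb C^n\setminus\{0\}$ and $|\lambda|\ge1$. Equation (23) for $\mathbf u=\mathbf v$ forces $M(\mathbf v)\mathbf z=0$ and $C_{\mathbf v}\mathbf z=0$. The nonzero vector $\mathbf a=X_{\mathbf v}\mathbf z$ then satisfies $L^T\mathbf a=0$ and $F^T\mathbf a=\lambda\mathbf a$. This contradicts A1.

*Part 2.* Combining (23) with its special case $\mathbf v=\mathbf u$, we find

$$M(\mathbf u)+C_{\mathbf v}^TC_{\mathbf v}+B_{\mathbf v}^TX_{\mathbf u}B_{\mathbf v}-X_{\mathbf u}=(C_{\mathbf v}-C_{\mathbf u})^T(C_{\mathbf v}-C_{\mathbf u})+(B_{\mathbf v}-B_{\mathbf u})^TX_{\mathbf u}(B_{\mathbf v}-B_{\mathbf u}).$$

Multiply by $(B_{\mathbf v}^T)^j$ on the left and by $B_{\mathbf v}^j$ on the right, and sum over $j$. We get $T_{\mathbf v}(\mathbf u)\succeq X_{\mathbf u}$, with equality for $\mathbf u=\mathbf v$. If $\mathbf u\le\mathbf v$, then also $T_{\mathbf v}(\mathbf u)\preceq T_{\mathbf v}(\mathbf v)$.

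*Part 3.* The support of any vector near $\mathbf v$ contains that of $\mathbf v$, which proves openness. By A1, $[F,L]$ has rank $n$. So the map $X\mapsto X-(FX^{-1}F^T+LL^T)^{-1}$ is smooth on $\mathbb S_n^{++}$. Its derivative at $X_{\mathbf v}$ is $\Delta\mapsto\Delta-B_{\mathbf v}^T\Delta B_{\mathbf v}$, which has the inverse $\Delta\mapsto\sum_j(B_{\mathbf v}^T)^j\Delta B_{\mathbf v}^j$. The expansion follows from the inverse function theorem and the uniqueness in Lemma 2.1.

*Part 4.* Take a sequence in the set. Since $X_{\mathbf u}\preceq X_{\mathbf 1}$, the pairs $(\mathbf u,X_{\mathbf u})$ converge along a subsequence to some $(\mathbf u',X)$. By continuity, $\Phi_p(X)\ge\lambda$. Hence $X$ is positive definite, and it solves (2) for $\mathbf u'$. By Lemma 2.1, $\mathbf u'$ belongs to the set. $\square$

### A.2 Proof of Lemma 2.3

The set $\mathcal U$ is convex and contains the unit vectors, so it contains $\mathbf 1/s$. Put $X=X_{\mathbf v}$ and $T=T_{\mathbf v}(\mathbf 1/s)$. The gradient of $\Phi_p$ at $X$ is a positive multiple of $X^{p-1}$. By part 3 of Lemma 2.2, optimality in the direction $\mathbf 1/s-\mathbf v$ gives $\operatorname{tr}(X^{p-1}T)\le\operatorname{tr}X^p$.

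Since $T_{\mathbf v}(\mathbf 1)\preceq sT$ and $X^{-1}\preceq\lambda_{\max}(X)^{-p}X^{p-1}$, we obtain

$$\operatorname{sen}(\mathbf v)\le s\operatorname{tr}(X^{-1}T)\le s\,\lambda_{\max}(X)^{-p}\operatorname{tr}X^p.$$

For $p=0$ the right side is $ns$.

For $p=-1$, note that $X_{\mathbf 1}\preceq T_{\mathbf 1/s}(\mathbf 1)\preceq sX_{\mathbf 1/s}$. By optimality of $\mathbf v$,

$$\operatorname{tr}X^{-1}\le\operatorname{tr}X_{\mathbf 1/s}^{-1}\le ns/\lambda_{\min}(X_{\mathbf 1}).$$

Together with $\lambda_{\max}(X)\le\lambda_{\max}(X_{\mathbf 1})$, this proves the bound. $\square$

### A.3 Proof of Proposition 3.2

*The case $p=-1$.* Define $\mathcal D$ by $\mathbf c_j=\phi\,\mathbf e_j$ and $\sum_jt_j\le n\phi$. A value $\phi$ is then feasible exactly when $\phi^2\operatorname{tr}X^{-1}\le n\phi$.

*The case $p=0$.* Require that $C=[\mathbf c_1,\dots,\mathbf c_n]$ be lower triangular with diagonal entries $t_j\ge0$, and that $\phi\le(\prod_jt_j)^{1/n}$. The last constraint needs $O(n)$ cones [2]. Hadamard's inequality for $C^TX^{-1}C$ gives $\prod_jt_j\le\det X$. Equality holds for $C=R\operatorname{Diag}(R_{11},\dots,R_{nn})$, where $X=RR^T$ is the Cholesky factorization.

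*The general case.* Let $p=-a/b$ with positive integers $a$ and $b$. Put $\mathcal S_1=\{X/\Phi_p(X):X\in\mathcal S\}$, so that $\operatorname{tr}X^p=n$ on $\mathcal S_1$. Comparing coefficients shows that, for $x,y>0$,

$$b\,x^{-a}+a\,x^by^{-a-b}-(a+b)y^{-a}=(x-y)^2\sum_{j=1}^{a+b-1}\theta_j\,x^{j-1-a}y^{-j-1},$$

where $\theta_j=\min\{bj,\ a(a+b-j)\}>0$.

Let $X',X\in\mathcal S_1$, and put $R'=X'^{1/b}$, $R=X^{1/b}$ and $\Delta=R'-R$. Fix orthonormal eigenbases of $R'$ and $R$. Apply the identity to each eigenvalue $x$ of $R'$ and each eigenvalue $y$ of $R$, multiply by the squared inner product of their eigenvectors, and sum. This yields

$$a\big(\operatorname{tr}(X^{p-1}X')-n\big)=\sum_j\theta_j\operatorname{tr}\big(R'^{\,j-1-a}\,\Delta\,R^{-j-1}\Delta\big).\tag{24}$$

Every positive definite matrix is interior to a convex cone generated by finitely many matrices $\mathbf g\mathbf g^T$. To see this, surround it by a small simplex and decompose the vertices spectrally. By compactness, there are vectors $\mathbf g_1,\dots,\mathbf g_h$ such that the cone generated by the $\mathbf g_i\mathbf g_i^T$ contains $X^{p-1}$ and all powers of $R$ and $R'$ occurring in (24), for all $X,X'\in\mathcal S_1$. Expanding those powers turns (24) into a finite sum

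$$\operatorname{tr}(X^{p-1}X')-n=\sum_l\alpha_l(X')\,\beta_l(X)\,\big(f_l(X')-f_l(X)\big)^2,\tag{25}$$

where $\alpha_l,\beta_l\ge0$ and each $f_l(X)$ has the form $\mathbf g_i^TX^{1/b}\mathbf g_{i'}$.

We now pass from this factorization to a representation, as in [5]. Take the linear span of the points

$$\left(X',\ 1,\ \left(\alpha_l(X')\begin{pmatrix}1&f_l(X')\\ f_l(X')&f_l(X')^2\end{pmatrix}\right)_l\right),\qquad X'\in\mathcal S_1.$$

Require the $2\times2$ blocks to be positive semidefinite, and project onto the first two components $(Y,\phi)$. The resulting set $\mathcal E$ is SOC-representable, and it contains $(X,\Phi_p(X))$ for every $X\in\mathcal S$. For fixed $X\in\mathcal S_1$, Equation (25) is a linear relation that holds on the whole span. It shows that $\operatorname{tr}(X^{p-1}Y)\ge n\phi$ on $\mathcal E$.

Define $\mathcal D$ by the existence of a matrix $Y$ such that

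$$(Y,\phi)\in\mathcal E,\qquad\mathbf g_j^TY\mathbf g_j\le2\mathbf c_j^T\mathbf g_j-t_j\quad(j=1,\dots,h).$$

Let $X\in\mathcal S$ and $\bar X=X/\Phi_p(X)$. If a point of $\mathcal D$ satisfies $t_j\ge\mathbf c_j^TX^{-1}\mathbf c_j$ for all $j$, then $\mathbf g_j^TY\mathbf g_j\le\mathbf g_j^TX\mathbf g_j$. Consequently

$$n\phi\le\operatorname{tr}(\bar X^{p-1}Y)\le\operatorname{tr}(\bar X^{p-1}X)=n\Phi_p(X).$$

Equality is attained at $Y=X$, $\mathbf c_j=X\mathbf g_j$ and $t_j=\mathbf g_j^TX\mathbf g_j$. $\square$

### A.4 Proof of Proposition 3.4

Take $F=0$, $L=I_3$ and $H_i=\mathbf h_i^T$, where the $\mathbf h_i$ are unit vectors along the six diagonals of a regular icosahedron. Then $\sum_i\mathbf h_i\mathbf h_i^T=2I$, and $(\mathbf h_i^T\mathbf h_j)^2=1/5$ for $i\ne j$. The matrices $\mathbf h_i\mathbf h_i^T$ thus have a nonsingular Gram matrix, and they form a basis of $\mathbb S_3$.

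Here $M_\infty(\mathbf w)=I+M(\mathbf w)$ has trace $4$. The uniform design $\mathbf w^*$ gives $\frac43I$, so it is $E$-optimal. The map

$$(\mathbf w,\phi)\mapsto I+M(\mathbf w)-\phi I$$

is an affine bijection from $\{\mathbf w:\sum_iw_i=1\}\times\mathbb R$ onto $\mathbb S_3$. It sends $(\mathbf w^*,\frac43)$ to $0$, and near this point it maps the hypograph of the criterion onto $\mathbb S_3^+$.

If the proposition were false, the intersection of $\mathbb S_3^+$ with a small cube centred at $0$ would be SOC-representable. Multiply the constant terms of its representation by a new variable $\tau\ge0$. The case $\tau=0$ contributes only the origin, because the set is nonempty and bounded. We would thus obtain a representation of its conic hull $\mathbb S_3^+$. This contradicts Fawzi's theorem [4] that $\mathbb S_3^+$ is not SOC-representable. $\square$
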